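# A Short Proof of the Square-Root Regret Bound for Nonparametric Dynamic Pricing with an Inventory Constraint

Claude

*Autonomous unpublished manuscript*

A seller has a fixed stock of one product and must learn an unknown demand function while selling. Lei, Jasin and Sinha (2014) proved that the revenue loss can be held to $O(\sqrt\theta)$, where $\theta$ is the size of the problem. We give a short, self-contained proof under their assumptions. A single price update replaces their bisection search, their test of whether inventory is scarce, and their two Stochastic Approximation schemes. Under this update one convex loss function contracts in each round, up to sampling error. The proof uses only convexity, Taylor's theorem and variances, and its constant does not depend on the gap between the unconstrained optimal price and the clearance price. The same loss function also gives a one-page proof of the bound for their original algorithm.

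*Key words:* revenue management; demand learning; nonparametric; regret; convexity.

## 1. Introduction.

A seller who knows the demand function loses little by posting the larger of two prices: the maximizer $p^u$ of the revenue rate, and the price $p^c$ that clears the stock in expectation (Gallego and van Ryzin [8]). A seller who must learn demand faces two different tasks. From $N$ observations, $p^u$ can be located to within about $N^{-1/4}$, and an error has quadratic cost. An error in $p^c$ has linear cost, but $p^c$ can be located to within about $N^{-1/2}$.

The main result of Lei et al. [12, Theorem 3] is a policy with revenue loss $O(\sqrt\theta)$. It first decides which task it faces. The proof bounds five families of failure events in a bisection search, analyzes the deciding test, and treats revenue and inventory separately for each outcome. It then imports two convergence theorems from Broadie et al. [3].

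**The proposed heuristic.** We show that the decision is unnecessary. In each round we estimate the slope of revenue and the excess of demand over the sustainable sales rate, and move the price by a fixed multiple of the *larger* estimate. In terms of demand rates, this noisy step is an exact step toward the optimum of a slightly perturbed problem. That optimum has small loss whether or not inventory is scarce, and convexity finishes the argument. There is no exploration phase, concentration inequality or Stochastic Approximation theorem.

This proves the guarantee of [12] with a simpler policy (Theorem 1). Since [12] states it for a particular algorithm, we also prove that statement (Theorem 2). Neither theorem is used to prove the other.

**Related literature.** Besbes and Zeevi [1] obtained a loss of order $\theta^{3/4}$, up to logarithms, and Wang et al. [16] obtained $O(\sqrt\theta\log^{4.5}\theta)$. For lower bounds of order $\sqrt\theta$, see [1, 4, 16]. Chen and Gallego [5] treat several customer types and also test whether inventory is scarce. Chen and Shi [6] and Miao and Wang [13] use batched gradient methods for networks. The bounds of [5] and [13] have square-root order up to logarithms. The proof in [12] is the only earlier one we know that removes the logarithms in this model.

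Several of our ingredients are borrowed. The two candidate steps are those of Kiefer and Wolfowitz [10] and Robbins and Monro [15]. Besbes and Zeevi [2] combine geometrically growing rounds, shrinking price perturbations and a contraction argument, without an inventory constraint. Writing optimality conditions as one equation involving a maximum is standard in complementarity theory, and our noiseless step resembles the velocity-constrained step of Muehlebach and Jordan [14]. Charging a penalty for overselling follows [12], and grouping prices so that their demand deviations cancel appears in [13]. Our contribution is the combined pricing rule and its analysis in Lemma 3.

**Remainder of this paper.** Section 2 gives the model, Section 3 the algorithms and theorems, and Section 4 the proof of Theorem 1. Section 5 concludes. Appendix A proves Theorem 2.

## 2. Problem Formulation.

### 2.1. Model setting.

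There are $n=\theta T$ periods and $\theta C=\rho n$ units of stock, where $\rho=C/T$. In period $t$ the seller posts a price $p_t$ from an interval $\Omega_p$, using only past observations. Given the past, the demand $D_t$ is Bernoulli with mean $\lambda(p_t)$. We write the revenue rate as $r(p)=p\lambda(p)$ in terms of price, and as $R(q)=q\lambda^{-1}(q)$ in terms of the demand rate $q$.

**Modeling Assumptions**

**M1.** $\lambda$ is twice differentiable and $1/\kappa\le-\lambda'\le\kappa$.

**M2.** $1/\kappa\le -R''\le\kappa$.

**M3.** $r$ is unimodal with maximizer $p^u$, and $|p-p^u|/\kappa\le|r'(p)|\le\kappa|p-p^u|$.

**M4.** A shut-off price is available, at which demand is zero.

**M5.** A known interval $I=[\underline p,\bar p]\subset\Omega_p$, with $0<\underline p<\bar p$, contains $p^u$ and satisfies $\lambda(\bar p)<\rho$.

These follow from A1–A6 and the standing assumption in Section 3.1 of [12], with $\kappa=\max\{1,K,1/L,M_U,1/M_L\}$ in the notation used there. As in [12], tuning parameters may depend on these constants.

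### 2.2. The deterministic pricing problem.

The benchmark $J^D_\theta$ is the maximum of $\sum_{t=1}^n r(p_t)$ subject to $\sum_{t=1}^n\lambda(p_t)\le\rho n$. Put
$$q^u=\lambda(p^u),\qquad q^D=\min\{q^u,\rho\},\qquad p^D=\lambda^{-1}(q^D).$$
Then $p^D\in I$ by M5, and $R'(q^u)=0$ by M1 and M3. Since $R$ is concave, Jensen's inequality gives $J^D_\theta=nR(q^D)=nr(p^D)$.

### 2.3. Performance metric and asymptotic setting.

The revenue loss of a policy $\pi$ is $\mathcal R^\pi_\theta=J^D_\theta-J^\pi_\theta$, where $J^\pi_\theta$ is its expected revenue. Constants in $O(\cdot)$ never depend on $\theta$, the round or the history. We write $P_X$ for projection onto an interval $X$.

We describe and analyze each policy as if stock were unlimited. The actual policy follows this run until stock is exhausted and then posts the shut-off price.

## 3. Main Results.

### 3.1. Preliminary ideas.

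By M1 and M3, every price $p$ satisfies
$$r'(p)=\alpha\,(\lambda(p)-q^u)\quad\text{for some }\alpha\in[\kappa^{-2},\kappa^2].\tag{1}$$
Hence $\max\{r'(p),\lambda(p)-\rho\}$ is positive below $p^D$ and negative above it. In words, the price should rise if that would increase revenue or if stock is selling too fast. Otherwise it should fall.

### 3.2. Heuristic #1: Taking the Larger Step.

Let $\delta=\kappa^{-6}$, and for $k\ge0$ define
$$\epsilon_k=(1-\delta/2)^k,\qquad N_k=\lceil\epsilon_k^{-2}\rceil,\qquad h_k=\tfrac12(\bar p-\underline p)\sqrt{\epsilon_k},\qquad I_k=[\underline p+h_k,\ \bar p-h_k].$$

**Max-Step Pricing Algorithm (MSPA).** Let $x_0$ be the midpoint of $I$. For $k=0,1,\dots$, until the season ends:

a. Post the cycle of three prices $x_k-h_k,\ x_k,\ x_k+h_k$ a total of $N_k$ times. Let $\hat\lambda$ and $\hat r$ denote this round's average demand and revenue at each price.

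b. Set
$$g_k=\frac{\hat r(x_k+h_k)-\hat r(x_k-h_k)}{2h_k},\qquad x_{k+1}=P_{I_{k+1}}\Big[x_k+\kappa^{-3}\max\{g_k,\ \hat\lambda(x_k)-\rho\}\Big].$$

**Theorem 1.** *Under M1–M5, $\mathcal R^{MSPA}_\theta=O(\sqrt\theta)$.*

### 3.3. Heuristic #2: The Algorithm of Lei, Jasin and Sinha.

This subsection is needed only for Theorem 2. Let
$$n_k=\lceil(3/2)^{4k}\log^2n\rceil,\qquad \Delta_k=(2/3)^{2k}\log^{-1/4}n,\qquad c_k=ck^{-1/4},$$
and let $\tau$ be the largest integer with $4\sum_{k=1}^{\tau}n_k\le\log^3n$.

**SA-Bisection Dynamic Pricing Algorithm (SA-BDPA) [12].**

*Steps 1–2.* Put $H_1=I$. For $k=1,\dots,\tau$, let $y_1<y_2<y_3<y_4$ be the endpoints of the thirds of $H_k$, and post each $n_k$ times. If $\hat r(y_2)\ge\hat r(y_3)$ and $\hat\lambda(y_3)<\rho-\Delta_k$, put $H_{k+1}=[y_1,y_3]$. Otherwise put $H_{k+1}=[y_2,y_4]$.

*Step 3.* Let $x_1$ be the left endpoint of $H=H_{\tau+1}$, which was sampled in round $\tau$. Choose branch (a) if $\hat\lambda(x_1)<\rho-\Delta_\tau$, and branch (b) otherwise.

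*Step 4.* Iterate $x_{k+1}=P_H[x_k+(a/k)G_k]$ until the season ends. In branch (a), post $x_k+c_k$ and $x_k-c_k$, observe the revenues $Y^+$ and $Y^-$, and put $G_k=(Y^+-Y^-)/c_k$. In branch (b), post $x_k$, observe the demand $D$, and put $G_k=D-\rho$.

We have corrected two misprints in [12]. Its Theorem 3 refers to the $\tau$ of its Theorem 1, but the proof uses the $\tau$ above. Its Step 4b has $\rho-D$, which with a positive gain lowers the price after a sale.

The prices $x_k\pm c_k$ are implicitly taken to be feasible in [12]. To cover all cases, we fix any compact interval $I'\supset I$ of positive feasible prices and project these two prices onto it. Nothing changes when $I'$ contains them.

**Theorem 2** (Lei et al. [12, Theorem 3]). *Under M1–M5, if $a\ge2\kappa$ and $0<c\le\bar p-\underline p$, then $\mathcal R_\theta^{SA\text{-}BDPA}=O(\sqrt\theta)$.*

## 4. Proof of Results.

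### 4.1. Outline of the Proof and Key Lemmas.

We track the function
$$\ell(q)=R(q^D)-R(q)+\bar p\,(q-\rho)^+,\qquad q\in\lambda(I),$$
which is the revenue shortfall plus a charge for selling too fast. The first lemma shows that optimizing with a wrong value of $q^u$ has quadratic cost, whether or not inventory is scarce.

**Lemma 1.** *(i) $\ell$ is convex and Lipschitz, $\ell(q^D)=0$, and $\ell(q)\ge(q-q^D)^2/(2\kappa)$.*

*(ii) For every $u\in\lambda(I)$, we have $\ell(\min\{u,\rho\})\le\kappa(u-q^u)^2/2$.*

The second lemma accounts for stock-outs. For a set $S$ of periods, define
$$\operatorname{cost}(S)=\sum_{t\in S}\big(r(p^D)-r(p_t)\big)+\bar p\,\Big(\sum_{t\in S}(\lambda(p_t)-\rho)\Big)^+ .$$
A single period has cost $\ell(\lambda(p_t))$.

**Lemma 2.** *For any policy $\pi$ with prices in $I$ and any partition of the periods into sets $S$,*
$$\mathcal R^\pi_\theta\le\bar p\sqrt n+\sum_S\mathbb E[\operatorname{cost}(S)].$$

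The third lemma is the main step. Write $q_k=\lambda(x_k)$ for the demand rates of the iterates of MSPA.

**Lemma 3.** *There is a constant $B$ such that, for every completed round $k$,*
$$\mathbb E[\ell(q_{k+1})]\le(1-\delta)\,\mathbb E[\ell(q_k)]+B\epsilon_k .$$

### 4.2. Proof of Lemmas 1 and 2.

*Lemma 1(i).* By M2, $\ell$ is Lipschitz and $1/\kappa$-strongly convex. On $\{q\le\rho\}$ its minimum is $\ell(q^D)=0$. On $\{q\ge\rho\}$ it is nondecreasing, because $R'(q)\le\lambda^{-1}(q)\le\bar p$. So $q^D$ is its minimizer, and strong convexity gives the lower bound.

*Lemma 1(ii).* Let $w=\min\{u,\rho\}$. If $u$ and $q^u$ are both at least $\rho$, then $w=q^D$ and $\ell(w)=0$. Otherwise $w$ lies between $u$ and $q^u$, and
$$\ell(w)\le R(q^u)-R(w)\le\kappa(w-q^u)^2/2\le\kappa(u-q^u)^2/2.\qquad\square$$

*Lemma 2.* The stock limit cancels $(\sum_tD_t-\rho n)^+$ sales of the unlimited run, each worth at most $\bar p$. Hence
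$$J^\pi_\theta\ge\mathbb E\sum_t r(p_t)-\bar p\;\mathbb E\Big(\sum_tD_t-\rho n\Big)^+ .$$
The variables $D_t-\lambda(p_t)$ are martingale differences bounded by $1$, so $\mathbb E|\sum_t(D_t-\lambda(p_t))|\le\sqrt n$. Thus $\mathcal R^\pi_\theta\le\bar p\sqrt n+\mathbb E[\operatorname{cost}(\{1,\dots,n\})]$. Finally, cost is subadditive over disjoint sets. $\square$

### 4.3. Proof of Lemma 3.

Condition on the history before round $k$. Drop the subscript $k$, and write $q'=q_{k+1}$. Let $P$ be projection onto the interval $\lambda(I_{k+1})$, which contains $q$, and let $b$ be its lower endpoint.

We may assume $b\le\rho$. Otherwise $\kappa h>\rho-\lambda(\bar p)$, so $\epsilon$ exceeds a positive constant, and the claim holds because $\ell$ is bounded.

**Step 1: The noise perturbs $q^u$ and $\rho$.** By the mean value theorem and (1),
$$\mathbb E[g]=r'(y)=\alpha(\lambda(y)-q^u),\qquad |y-x|\le h,\quad \alpha\in[\kappa^{-2},\kappa^2],$$
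where $y$ and $\alpha$ are determined by the history. Define $u$ and $v$ by
$$g=\alpha(q-u),\qquad\hat\lambda(x)-\rho=q-v.$$
Then $|\mathbb E[u]-q^u|=|q-\lambda(y)|\le\kappa h$ and $\operatorname{Var}(u)=O(1/(Nh^2))$. Also $\mathbb E[v]=\rho$ and $\operatorname{Var}(v)\le1/N$. By the choice of $h$ and $N$,
$$\mathbb E(u-q^u)^2=O(\epsilon),\qquad\mathbb E|v-\rho|\le\epsilon.\tag{2}$$

**Step 2: The demand rate moves toward the perturbed optimum $z=\min\{u,v\}$.** The functions $t\mapsto\min\{\alpha t,t\}$ and $t\mapsto\max\{\alpha t,t\}$ are increasing. So $\max\{\alpha(q-u),\,q-v\}$ lies between their values at $t=\max\{q-u,q-v\}=q-z$. Before projection, the price step is therefore
$$\sigma(q-z)\quad\text{for some }\sigma\in[\kappa^{-5},\kappa^{-1}].$$

By M1, the demand rate moves from $q$ toward $z$ and does not pass it. If the projection is inactive, the rate covers at least the fraction $\kappa^{-6}=\delta$ of the distance, and $Pz$ lies between $q'$ and $z$. If the projection is active, then $q'=Pz$. In both cases $q'=(1-s)q+s\,Pz$ for some $s\in[\delta,1]$. Since $\ell$ is convex and nonnegative,
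$$\ell(q')\le(1-\delta)\ell(q)+\ell(Pz).\tag{3}$$

**Step 3: The perturbed optimum has small loss.** We have $Pz=\min\{Pu,\max\{v,b\}\}$. Since $b\le\rho$, this is within $|v-\rho|$ of $\min\{Pu,\rho\}$. Moreover,
$$|Pu-q^u|\le|Pu-Pq^u|+|Pq^u-q^u|\le|u-q^u|+\kappa h.$$
Lemma 1 now gives
$$\ell(Pz)\le\tfrac\kappa2\big(|u-q^u|+\kappa h\big)^2+O(|v-\rho|).$$
By (2), the right side has expectation $O(\epsilon)$. Taking expectations in (3) completes the proof. $\square$

### 4.4. Bounding the Revenue Loss of MSPA.

Since $\epsilon_{k+1}=(1-\delta/2)\epsilon_k$, Lemma 3 and induction give
$$\mathbb E[\ell(q_k)]\le\max\{\ell(q_0),\,2B/\delta\}\,\epsilon_k.\tag{4}$$

Each $f\in\{\lambda,r\}$ is twice differentiable at $p^D$ and bounded on $I$. It therefore differs from its tangent line at $p^D$ by $O((p-p^D)^2)$ throughout $I$. Symmetric perturbations cancel for the tangent line, so
$$f(x_k-h_k)+f(x_k)+f(x_k+h_k)=3f(x_k)+O\big(h_k^2+(x_k-p^D)^2\big).$$
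By M1 and Lemma 1(i), $(x_k-p^D)^2\le2\kappa^3\ell(q_k)$. Hence a cycle in round $k$ has cost $3\ell(q_k)+O(\epsilon_k+\ell(q_k))$. By (4), its expected cost is $O(\epsilon_k)$.

Let $m$ be the last round that is started. Either $m=0$ or $N_{m-1}\le n$, so $\epsilon_m^{-1}\le2\sqrt n$. Apply Lemma 2 to the complete cycles and the at most two remaining periods:
$$\mathcal R^{MSPA}_\theta\le\bar p\sqrt n+O(1)+O\Big(\sum_{k=0}^mN_k\epsilon_k\Big).$$
The sum is at most $2\sum_{k=0}^m\epsilon_k^{-1}\le8\sqrt n/\delta$. This proves Theorem 1. $\square$

**Remark 1.** The constant in Theorem 1 depends only on $T,\kappa,\underline p,\bar p$ and a lower bound $\eta>0$ for $\rho-\lambda(\bar p)$. Only the tangent-line error of $\lambda$ needs checking, since that of $r=p\lambda$ follows from it.

From $q^u=-p^u\lambda'(p^u)$ we get $q^D\ge\beta:=\min\{\eta,\underline p/\kappa\}$. Differentiating $p\lambda(p)=R(\lambda(p))$ twice gives $\lambda\lambda''=2(\lambda')^2-R''(\lambda)(\lambda')^3$. So $|\lambda''|\le6\kappa^4/\beta$ within distance $\beta/(2\kappa)$ of $p^D$. Farther away, the error is at most $2\kappa|p-p^D|\le4\kappa^2(p-p^D)^2/\beta$.

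In particular, the bound is uniform as $p^u-p^c\to0$. By contrast, when $p^u>p^c$, the analysis in [12] requires $\log^{-1/4}\theta$ to be small compared with $p^u-p^c$.

## 5. Conclusion and Future Work.

A seller can attain revenue loss $O(\sqrt\theta)$ without finding out whether inventory is scarce. The larger of two natural price steps always points toward the optimum of a nearby problem, and that optimum has small loss.

Two questions remain open here. One is whether the same rule can be tuned without a bound on $\kappa$. The other is whether the argument extends to several products, where a price step need not move the demand vector straight toward a perturbed optimum.

## Appendix A: Proof of Theorem 2.

The proof follows the phases of the algorithm, as does the one in [12]. Here one event covers the search and the test, and one recursion covers both branches. We take $n$ large, and use $\ell$ and Lemmas 1 and 2 with $I'$ in place of $I$.

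### A.1. The search and the test.

Let $E$ be the event that $|\hat\lambda-\lambda|\le\Delta_k$ at all four prices of every round $k\le\tau$. Hoeffding's inequality [9] says that an average of $N$ independent $[0,1]$-valued variables misses its mean by more than $\Delta$ with probability at most $2e^{-2N\Delta^2}$. Applying it conditionally in each round, and using $4\tau\le\log^3n$, gives
$$\mathbb P(E^c)\le2\log^3n\cdot e^{-2\log^{3/2}n}=O(1/n).$$

Work on $E$, and let $w_k=|H_k|/3$. Uniformly in $k$, we have $\Delta_k/w_k^2=O(\log^{-1/4}n)$. So for large $n$,
$$2\bar p\Delta_k<w_k^2/(2\kappa),\qquad2\Delta_k<w_k/\kappa.$$
If $p^u\notin(y_2,y_3)$, integrating M3 gives $|r(y_2)-r(y_3)|\ge w_k^2/(2\kappa)$, so $\hat r$ ranks $y_2$ and $y_3$ correctly. It follows that $p^D$ is never discarded:

- If $p^D>y_3$, then either $p^D=p^u$ and $\hat r(y_2)<\hat r(y_3)$, or $q^D=\rho$ and $\hat\lambda(y_3)>\rho-\Delta_k$. The right third is kept.
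- If $p^D<y_2$, then $p^u<y_2$, so $\hat r(y_2)>\hat r(y_3)$. Also $\hat\lambda(y_3)\le\rho-w_k/\kappa+\Delta_k<\rho-\Delta_k$. The left third is kept.

Thus $p^D\in H$. If $q^D=\rho$, then $\lambda(x_1)\ge\rho$ and branch (b) is chosen. If $q^D<\rho$, then branch (a) is chosen for large $n$, because $\hat\lambda(x_1)\le q^D+\kappa|H|+\Delta_\tau$ and $\tau\to\infty$.

### A.2. The recursion.

Fix a search history in $E$, and put $d_k=x_k-p^D$. Given the past, $G_k$ has mean $-\alpha(d_k+b_k)$ for some $\alpha\in[1/\kappa,2\kappa]$, where:

- In branch (a), $|b_k|\le c_k$ and $G_k^2=O(c_k^{-2})$. This follows from M3 and the mean value theorem, since $p^D=p^u$ and the posted prices are between $c_k$ and $2c_k$ apart. Put $s=1/2$.
- In branch (b), $b_k=0$ and $G_k^2\le1$, by M1 and $\lambda(p^D)=\rho$. Put $s=1$.

Projection onto $H$ does not increase the distance to $p^D$. Expanding the square, and using $-2d(d+b)\le-d^2+b^2$ and $a\alpha\ge2$, we find that $e_k=\mathbb E[d_k^2]$ satisfies
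$$e_{k+1}\le(1-2/k)\,e_k+O(k^{-1-s}).$$
This is a recursion of the type studied by Chung [7], and weights similar to those in [11] make it telescope:
$$k(k-1)e_{k+1}\le(k-1)(k-2)e_k+O(k^{1-s}).$$
Summing from $k=2$ gives $e_k=O(k^{-s})$.

### A.3. The revenue loss.

In branch (a) we have $q^D=q^u<\rho$, so
$$\ell(q)\le\Big(\frac\kappa2+\frac{\max I'}{\rho-q^u}\Big)(q-q^u)^2.$$
Each period of iteration $k$ therefore has expected cost $O(e_k+c_k^2)=O(k^{-1/2})$. In branch (b), $\ell$ is Lipschitz and vanishes at $q^D$, so the expected cost is $O(\sqrt{e_k})=O(k^{-1/2})$.

Apply Lemma 2 to single periods, each of which has bounded cost:
$$\mathcal R_\theta^{SA\text{-}BDPA}\le\bar p\sqrt n+O\Big(\log^3n+n\,\mathbb P(E^c)+\sum_{k=1}^nk^{-1/2}\Big)=O(\sqrt\theta).\qquad\square$$

## References

[1] Besbes, O., A. Zeevi. 2009. Dynamic pricing without knowing the demand function: Risk bounds and near-optimal algorithms. *Oper. Res.* **57**(6) 1407–1420.

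[2] Besbes, O., A. Zeevi. 2015. On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. *Management Sci.* **61**(4) 723–739.

[3] Broadie, M., D. Cicek, A. Zeevi. 2011. General bounds and finite-time improvement for the Kiefer-Wolfowitz stochastic approximation algorithm. *Oper. Res.* **59**(5) 1211–1224.

[4] Broder, J., P. Rusmevichientong. 2012. Dynamic pricing under a general parametric choice model. *Oper. Res.* **60**(4) 965–980.

[5] Chen, N., G. Gallego. 2018. A primal-dual learning algorithm for personalized dynamic pricing with an inventory constraint. arXiv:1812.09234.

[6] Chen, Y., C. Shi. 2019. Network revenue management with online inverse batch gradient descent method. Working paper.

[7] Chung, K. L. 1954. On a stochastic approximation method. *Ann. Math. Statist.* **25**(3) 463–483.

[8] Gallego, G., G. van Ryzin. 1994. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Sci.* **40**(8) 999–1020.

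[9] Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**(301) 13–30.

[10] Kiefer, J., J. Wolfowitz. 1952. Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* **23**(3) 462–466.

[11] Lacoste-Julien, S., M. Schmidt, F. Bach. 2012. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

[12] Lei, Y., S. Jasin, A. Sinha. 2014. Near-optimal bisection search for nonparametric dynamic pricing with inventory constraint. Ross School of Business Working Paper No. 1252, University of Michigan.

[13] Miao, S., Y. Wang. 2024. Demand balancing in primal-dual optimization for blind network revenue management. arXiv:2404.04467.

[14] Muehlebach, M., M. I. Jordan. 2021. On constraints in first-order optimization: A view from non-smooth dynamical systems. arXiv:2107.08225.

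[15] Robbins, H., S. Monro. 1951. A stochastic approximation method. *Ann. Math. Statist.* **22**(3) 400–407.

[16] Wang, Z., S. Deng, Y. Ye. 2014. Close the gaps: A learning-while-doing algorithm for single-product revenue management problems. *Oper. Res.* **62**(2) 318–331.
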